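\documentclass[runningheads,envcountsect,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\ML}{\mathsf{ML}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\lpoly}{\leq_{poly}}

\title{Succinctness Gaps Between Finite Modal Bases with a Spare Modality Are Polynomial or Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Succinctness Gaps with a Spare Modality}
\institute{}

\begin{document}

\maketitle

\setcounter{secnumdepth}{3}

\begin{abstract}
We determine the cost of translating between the modal logics given by two sets of connectives. The connectives may have any semantics over any class of frames. We assume that both logics contain the standard Boolean connectives and one \emph{spare modality}, an ordinary diamond whose relation is unconstrained and is ignored by the connectives. If the first set is finite and expressible in the second, then the succinctness gap is either $\Theta(n^\alpha)$, for an explicit $\alpha$, or $2^{\Theta(n)}$. It is undecidable which case applies, even for unary connectives definable in bimodal logic. For the elimination of finitely many definable connectives from basic multimodal logic, we prove a decidable dichotomy between polynomial and exponential cost that needs no spare modality.
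\end{abstract}

\section*{Introduction}

The modal logics used in verification and knowledge representation come with many different sets of operators, and two sets with the same expressive power can lead to formulas of very different size. This does not happen in propositional logic, where all finite complete bases are polynomially related~\cite{Spi71,Pra75}. Using the games of Adler and Immerman~\cite{AI03} and related methods, exponential gaps were proved for ``everybody knows'' and similar operators in~\cite{FHIK13,HI14}, and for contingency in~\cite{DFHI14}. Schnoor~\cite{Sch14} turned from single operators to families of them, and showed that every countable partial order arises as the succinctness order of a family of modal logics. Berkholz, Kuske and Schwarz~\cite{BKS24} classified the finite complete sets of \emph{Boolean} connectives in modal logic. These fall into two exponentially separated classes, represented by the De Morgan basis with and without bi-implication. Pfau~\cite{Pfa26} extended this separation to further frame classes and to CTL. Logics generated by arbitrary definable connectives are surveyed in~\cite{BCGM26}.

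Each of these lower bounds rests on models designed for the operators in question. Schnoor observes that any two equally expressive logics compared in his paper are either polynomially related or exponentially far apart. Is this a property of the examples, or a general law? What is it about two sets of operators that determines the size of the gap? Can the gap be computed from their definitions?

To make this precise, let the \emph{gap} from $\mathcal L_1$ to $\mathcal L_2$ be the least function $T$ such that every $\mathcal L_1$-formula of size at most $n$ has an $\mathcal L_2$-equivalent of size at most $T(n)$. We answer the questions in two settings.

\begin{enumerate}
\item \emph{Arbitrary connectives} are any operations on sets of worlds, over any class of frames. Here we assume that both logics have the standard Boolean connectives and a spare modality, as is the case when some agent or action with an unconstrained relation is ignored by all connectives. We show that the obvious method of translation, which replaces each occurrence of a connective by a definition, is then optimal up to a polynomial. Now suppose that the source has finitely many connectives, all definable in the target. If each argument of each connective is read at most once by some definition, then $T(n)=\Theta(n^\alpha)$, and we give a formula for $\alpha$. Otherwise $T(n)=2^{\Theta(n)}$. For example, removing majority gates from modal formulas costs $\Theta(n^{\log_23})$. The spare modality cannot be dropped in general: without it we obtain a gap of about $2^{\sqrt n}$.

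\item \emph{Definable connectives} are abbreviations for formulas of the basic logic $\ML_m$ with $m$ modalities, over all Kripke models. Without assuming a spare modality, we characterize the finite sets of abbreviations that can be eliminated from $\ML_m$ at polynomial cost. The criterion is decidable, and all other sets have exponential cost. In contrast, comparing two finite sets of abbreviations with each other is undecidable, already for $m=2$. The same construction gives Schnoor's theorem on succinctness orders with only finitely many operators in each logic.
\end{enumerate}

The read-once condition, and the fact that it yields polynomial translations, are due to~\cite{BKS24} in the case of Boolean connectives. Our main tool for the matching lower bounds is a composition theorem for modal formula size. It is in the spirit of the conjecture of Karchmer, Raz and Wigderson~\cite{KRW95} on Boolean formulas. The modal version is provable because the prefix $\Diamond\Box$ concentrates the difficulty of an entire property in one pair of models, and this pair can then serve as the two truth values of an argument of the next connective.

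Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states the main results. The composition theorem is the subject of Section~\ref{sec:pairs}. Sections~\ref{sec:arbitrary} and~\ref{sec:definable} treat the two settings in detail, and Section~\ref{sec:conclusion} lists open questions. The appendix contains all proofs.

\section{Preliminaries}\label{sec:prelim}

Let $\cC$ be a non-empty class of \emph{frames}. All we require of a frame $F$ is that it has a non-empty set of worlds, which we also denote by $F$. A \emph{connective} $c$ of arity $k\ge0$ assigns to each $F\in\cC$ a function $c^F\colon(2^F)^k\to2^F$. Examples are Boolean functions, graded and temporal operators, common knowledge, topological closure, and the language-indexed boxes of~\cite{Sch14}. A \emph{basis} is a set of connectives that contains $\bot,\top,\neg,\vee$ and $\wedge$.

\begin{definition}
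For a basis $\cA$, the formulas of $\ML^\cA$ are given by
$$\varphi:=p\ \mid\ c(\varphi,\dots,\varphi)\ \mid\ \Diamond\varphi,$$
where $p$ ranges over an infinite set of variables and $c\in\cA$. We call $\Diamond$ the \emph{spare modality}, and write $\Box$ for $\neg\Diamond\neg$.

A \emph{model} consists of a disjoint union of copies of frames from $\cC$, called its \emph{components}, an arbitrary binary relation $R$ on this union, and an assignment of a set of worlds to each variable. On a component $F$, the connective $c$ is evaluated by $c^F$. The formula $\Diamond\varphi$ holds in a world if $\varphi$ holds in one of its $R$-successors.
\end{definition}

This is the usual fusion with the logic $\mathsf K$. If $\cC$ is a class of Kripke frames closed under disjoint unions and the connectives commute with such unions, then a model is simply a Kripke model with one more relation.

A \emph{pointed model} is a model with a designated world, its \emph{root}. Formulas are \emph{equivalent} ($\equiv$) if they hold in the same pointed models. A formula \emph{distinguishes} two pointed models if it holds in exactly one of them. It \emph{separates} a set $\mathbb P$ of pointed models from a set $\mathbb Q$ if it holds in all members of $\mathbb P$ and in no member of $\mathbb Q$. The \emph{size} $|\varphi|$ is the number of nodes of the syntax tree, and $|\varphi|_p$ is the number of occurrences of the variable $p$. The gap $T(n)$ is as defined in the introduction, with value $\infty$ if there is no finite bound. Following~\cite{Sch14}, we write $\mathcal L_1\lpoly\mathcal L_2$ if the gap from $\mathcal L_1$ to $\mathcal L_2$ is bounded by a polynomial.

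\begin{definition}
Let $\cA$ and $\cB$ be bases.
\begin{itemize}
\item A \emph{$\cB$-definition} of a $k$-ary connective $c$ is a $\Diamond$-free $\ML^\cB$-formula $\delta$ in the variables $x_1,\dots,x_k$ with $\delta\equiv c(x_1,\dots,x_k)$.
\item $\cA$ is \emph{locally read-once} in $\cB$~\cite{BKS24} if for every $c\in\cA$ and every argument $x_i$ of $c$, there is a $\cB$-definition $\delta$ of $c$ with $|\delta|_{x_i}\le1$.
\item An \emph{expansion} of $\varphi\in\ML^\cA$ is obtained by replacing, from the leaves upwards, each subformula $c(\varphi_1,\dots,\varphi_k)$ by $\delta(\varphi_1,\dots,\varphi_k)$ for some $\cB$-definition $\delta$ of $c$. Different occurrences of $c$ may use different definitions. We write $E(n)$ for the least bound such that every formula of size at most $n$ has an expansion of size at most $E(n)$.
\end{itemize}
\end{definition}

Any $\ML^\cB$-formula equivalent to $c(x_1,\dots,x_k)$ yields a $\cB$-definition that is no larger: consider models with $R=\emptyset$, and replace all other variables and all subformulas $\Diamond\psi$ by $\bot$. Hence $\ML^\cB$ is at least as expressive as $\ML^\cA$ if and only if every $c\in\cA$ has a $\cB$-definition.

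The \emph{basic} logic $\ML_m$ has the operators $\bot,\top,\neg,\vee,\wedge,\Diamond_1,\dots,\Diamond_m$ and is interpreted in all Kripke models with relations $R_1,\dots,R_m$. We use the standard facts that equivalence in $\ML_m$ is decidable and can be tested at the roots of finite trees~\cite{BRV01}. For a word $v=v_1\dots v_d$ over $\Sigma=\{1,\dots,m\}$, we write $\Diamond_v$ for $\Diamond_{v_1}\dots\Diamond_{v_d}$ and $\Box_v$ for its dual.

Every $\ML_m$-formula $c(x_1,\dots,x_k)$ can be used as a $k$-ary connective, which then counts as a single node. We denote the extension of $\ML_m$ by a set $\cD$ of such \emph{definable connectives} by $\ML_m[\cD]$. No modality is added here. If no formula in $\cD$ mentions $\Diamond_m$, then $\ML_m[\cD]$ is a logic of the form $\ML^\cA$ with spare modality $\Diamond_m$.

\section{Main Results}\label{sec:main}

\subsection{Arbitrary Connectives}

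Our first result says that in the presence of a spare modality, no translation is much better than expansion. The bases may be infinite.

\begin{theorem}\label{thm:expansion}
Let $\cA$ and $\cB$ be bases over any class of frames, and let $T$ be the gap from $\ML^\cA$ to $\ML^\cB$. Then
$$T(n)\le E(n)\le3\cdot T(10n)^2.$$
If $\cA$ is finite and all its connectives have $\cB$-definitions, then $E(n)=O(T(10n))$.
\end{theorem}

For finite $\cA$, this allows us to determine the gap. The cost of a connective $c$ on arguments of cost $s_1,\dots,s_k\ge0$ is
$$f_c(s_1,\dots,s_k)=\min\Big\{\sum_{i=1}^k|\delta|_{x_i}\cdot s_i\ \Big|\ \delta\text{ is a $\cB$-definition of }c\Big\}.$$
A real number $\beta\ge1$ is \emph{admissible} if $f_c(u_1^\beta,\dots,u_k^\beta)\le1$ for all $c\in\cA$ and all $u_1,\dots,u_k\ge0$ with $u_1+\dots+u_k=1$.

\begin{theorem}\label{thm:dichotomy}
Let $\cA$ and $\cB$ be bases over any class of frames, where $\cA$ is finite and $\ML^\cB$ is at least as expressive as $\ML^\cA$. Let $T$ be the gap from $\ML^\cA$ to $\ML^\cB$.
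\begin{enumerate}
\item If $\cA$ is locally read-once in $\cB$, then there is a least admissible number $\alpha$, and $T(n)=\Theta(n^\alpha)$.
\item Otherwise, $T(n)=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

In particular, gaps such as $n\log n$, $n^{\log n}$ or $2^{\sqrt n}$ do not occur in this setting, whatever the connectives mean.

\subsection{Definable Connectives}

When the target is the basic logic, we can do without a spare modality. The criterion has to change, since an argument may now be read repeatedly in worlds that lack the paths on which a difficult subformula would be evaluated.

\begin{definition}\label{def:paths}
Let $\cD$ be a finite set of $\ML_m$-formulas, and let $d\ge1$ be least such that all of them have modal depth at most $d$. Let $c(x,\bar y)\in\cD$, where $x$ is any one of the arguments, and let $v\in\Sigma^d$. A \emph{witness} for $(c,x,v)$ is an $\ML_m$-formula $\theta(x,z,\bar y)$ with $|\theta|_x\le1$ and
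$$c(x,\bar y)\equiv\theta(x,\ x\wedge\Box_v\bot,\ \bar y).$$
The set $\cD$ is \emph{read-once along paths} if all such triples have witnesses.
\end{definition}

\begin{theorem}\label{thm:basic}
Let $m\ge1$, and let $\cD$ be a finite set of $\ML_m$-formulas. If $\cD$ is read-once along paths, then $\ML_m[\cD]\lpoly\ML_m$. Otherwise, the gap from $\ML_m[\cD]$ to $\ML_m$ is $2^{\Theta(n)}$. It is decidable, given $m$ and $\cD$, which case holds.
\end{theorem}

On models whose relations are all serial, $x\wedge\Box_v\bot$ is false. A connective with a witness is therefore monotone or antitone in $x$ on these models, and it inspects $x$ along only one word. Bi-implication and contingency fail the first test. ``Everybody knows'' for two or more agents and the alternation operators of~\cite{Sch14} fail the second. So the exponential gaps between these operators and the basic logic, over all Kripke models, are instances of Theorem~\ref{thm:basic}.

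On the other hand, $(x\wedge\Box_1\bot)\vee(\neg x\wedge\Box_2\bot)$ is neither monotone nor antitone in general, but has the witnesses $z\vee(\neg x\wedge\Box_2\bot)$ for $v=1$ and $(x\wedge\Box_1\bot)\vee(\neg z\wedge\Box_2\bot)$ for $v=2$. Its elimination has polynomial cost in $\ML_2$ and exponential cost in $\ML_3$.

Decidability is lost once the target may also contain abbreviations. All logics in the next theorem have the expressive power of $\ML_2$.

\begin{theorem}\label{thm:undecidable}
Let $\cD$ and $\cE$ range over finite sets of $\ML_1$-formulas.
\begin{enumerate}
\item The problem whether $\ML_2[\cD]\lpoly\ML_2[\cE]$ is $\Sigma^0_1$-complete. This remains true for unary connectives and a suitable fixed $\cE$.
\item For every countable partial order $(S,\le_S)$, there are finite sets $(\cD_s)_{s\in S}$ of unary connectives such that the gap from $\ML_2[\cD_s]$ to $\ML_2[\cD_t]$ is linear if $s\le_St$, and is $2^{\Theta(n)}$ otherwise.
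\end{enumerate}
\end{theorem}

\section{Hard Pairs of Models}\label{sec:pairs}

Formula size games are played on two sets of models. We work with two single models instead. It is known that distinguishing two models can require exponentially large formulas~\cite{FG10,WMS22}. What we need is that \emph{every} separation problem reduces to a single pair without any loss, for every basis.

\subsection{From Sets to Pairs}

Fix a frame $F_0\in\cC$ and a world $w_0\in F_0$. For a set $\mathbb S$ of pointed models, let $\triangle\mathbb S$ be the disjoint union of its members and a new copy of $F_0$ on which all variables are false. Its root is $w_0$, and we add an $R$-edge from $w_0$ to the root of each member of $\mathbb S$. This operation is also used in~\cite{HV19}. It does not change truth in the old worlds. For non-empty sets $\mathbb P$ and $\mathbb Q$, the \emph{pair for $(\mathbb P,\mathbb Q)$} consists of
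\begin{align*}
M^-&=\triangle\{\triangle(\mathbb P\cup\{Q\})\mid Q\in\mathbb Q\},\\
M^+&=\triangle\big(\{\triangle(\mathbb P\cup\{Q\})\mid Q\in\mathbb Q\}\cup\{\triangle\mathbb P\}\big).
\end{align*}
The construction is related to ``Defender's forcing'' in bisimulation games~\cite{JS08}.

\begin{lemma}\label{lem:pair}
Let $M^+,M^-$ be the pair for $(\mathbb P,\mathbb Q)$, and let $\cB$ be any basis.
\begin{enumerate}
\item If $\gamma$ separates $\mathbb P$ from $\mathbb Q$, then $\Diamond\Box\gamma$ is true in $M^+$ and false in $M^-$. The formula $\Diamond\Box\bot$ is false in both.
\item If $\Psi\in\ML^\cB$ distinguishes $M^+$ and $M^-$, then some $\Phi\in\ML^\cB$ separates $\mathbb P$ from $\mathbb Q$, where $|\Phi|\le|\Psi|$ and $|\Phi|_p\le|\Psi|_p$ for all variables $p$.
\end{enumerate}
\end{lemma}

\subsection{Composition Theorem}

Let $\varphi\in\ML^\cA$, and let $t\ge2$ be such that every connective in $\varphi$ has a $\cB$-definition of size at most $t$. In the following two definitions, we read each variable of $\varphi$ as the nullary connective $\bot$ and each $\Diamond$ as $\neg$. Every subformula then has the form $c(\varphi_1,\dots,\varphi_k)$, and we put
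\begin{align*}
N_t\big(c(\varphi_1,\dots,\varphi_k)\big)&=1+\min_\delta\sum_{i=1}^k|\delta|_{x_i}\cdot N_t(\varphi_i),\\
c(\varphi_1,\dots,\varphi_k)^\sharp&=\Diamond\Box\big(q\vee(r\wedge c(\Diamond\varphi_1^\sharp,\dots,\Diamond\varphi_k^\sharp))\big).
\end{align*}
Here $\delta$ ranges over the $\cB$-definitions of $c$ of size at most $t$, and each node of $\varphi$ gets its own two variables $q$ and $r$. Note that $N_t(p)=1$ and $N_t(\Diamond\psi)=1+N_t(\psi)$. By induction,
\begin{equation}\label{eq:sizes}
|\varphi^\sharp|\le10|\varphi|,\quad\text{and $\varphi$ has an expansion of size at most }t\cdot N_t(\varphi).
\end{equation}

\begin{theorem}\label{thm:composition}
For $\varphi$ and $t$ as above, there are pointed models $M^+\models\varphi^\sharp$ and $M^-\not\models\varphi^\sharp$ such that every $\ML^\cB$-formula of size at most $t/3$ that distinguishes them contains at least $N_t(\varphi)$ occurrences of variables of $\varphi^\sharp$.
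\end{theorem}

Thus $\varphi$ itself may well have a short equivalent, but the cost of its best expansion is a lower bound for a formula that is at most ten times as large.

\section{Succinctness for Arbitrary Connectives}\label{sec:arbitrary}

Let $\cA$ be finite, and let all its connectives have $\cB$-definitions. By Dickson's lemma, for each $c$ only finitely many of the vectors $(|\delta|_{x_1},\dots,|\delta|_{x_k})$ are componentwise minimal. Choose $t_0\ge2$ such that all minimal vectors are attained by definitions of size at most $t_0$. Each $f_c$ is then a minimum of finitely many linear forms with coefficients in $\{0,\dots,t_0\}$, so it is continuous, monotone and positively homogeneous. For $t\ge t_0$, the function $N=N_t$ does not depend on $t$, and
$$N\big(c(\varphi_1,\dots,\varphi_k)\big)=1+f_c\big(N(\varphi_1),\dots,N(\varphi_k)\big).$$
Theorem~\ref{thm:composition} reduces the computation of the gap to this recurrence.

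\begin{lemma}\label{lem:growth}
Let $N(n)=\max\{N(\varphi)\mid\varphi\in\ML^\cA,\ |\varphi|\le n\}$. If $\cA$ is locally read-once in $\cB$, then there is a least admissible number $\alpha$, and $N(n)=\Theta(n^\alpha)$. Otherwise, $N(n)=2^{\Theta(n)}$.
\end{lemma}

\begin{example}
Let $\cC$ consist of a one-world frame, and let $\cB=\{\bot,\top,\neg,\vee,\wedge\}$. Then $\ML^\cB$ is the basic unimodal logic. Let $\cA$ also contain the ternary majority function. The definition $(x\wedge(y\vee z))\vee(y\wedge z)$ has the vector $(1,2,2)$. No definition reads both $x$ and $y$ only once: in negation normal form, the gate where they meet would have to be $\wedge$ for $z=\bot$ and $\vee$ for $z=\top$. So the minimal vectors are the permutations of $(1,2,2)$.

For $u_1\ge u_2\ge u_3$, admissibility thus asks that $u_1^\beta+2u_2^\beta+2u_3^\beta\le1$. By convexity, it suffices to test $(1,0,0)$, $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$. This gives $\alpha=\max(\log_23,\log_35)$, and the gap is $\Theta(n^{\log_23})$.
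\end{example}

Some assumption like the spare modality is necessary for Theorem~\ref{thm:dichotomy}.

\begin{proposition}\label{prop:intermediate}
There are a Kripke frame and finite bases $\cA$ and $\cB$ over it such that the gap from the $\Diamond$-free part of $\ML^\cA$ to that of $\ML^\cB$ is $2^{\sqrt n\pm O(\log n)}$.
\end{proposition}

\section{Succinctness for Definable Connectives}\label{sec:definable}

Sections~\ref{sec:construction} and~\ref{sec:translation} give the two halves of Theorem~\ref{thm:basic}, with $\cD$ and $d$ as in Definition~\ref{def:paths}. Section~\ref{sec:invertible} contains the construction for Theorem~\ref{thm:undecidable}.

\subsection{Model Construction}\label{sec:construction}

Fix $c(x,\bar y)\in\cD$ and $v\in\Sigma^d$. With new variables $p,z,r_0,r_1,\dots$, let $\varphi_0=p$ and $\varphi_{n+1}=\Diamond_1\Box_1\gamma_n$, where
$$\gamma_n=c\big(z\vee\Diamond_v\Diamond_1(r_n\wedge\Diamond_1^{d+1}\Box_1\varphi_n),\ \bar y\big).$$
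The size of $\varphi_n$ is linear in $n$. We again encode the value of $x$ by a hard pair $M_n^+,M_n^-$ for $\varphi_n$. Since $c$ can see every relation, the pair is attached more than $d$ steps away from the world whose value it encodes. The pair then occurs at several depths, and we have to prevent one part of a formula from serving two depths at once.

For this, we put a \emph{ladder} on top of $M_n^+$ and $M_n^-$. It has new worlds $a_0,\dots,a_{d+1}$ and $b_0,\dots,b_{d+1}$, with only the following $R_1$-edges:
\begin{itemize}
\item from $a_0$ to the root of $M_n^+$, and from $b_0$ to the roots of $M_n^+$ and $M_n^-$;
\item from $a_{i+1}$ to $a_i$ and $b_i$, and from $b_{i+1}$ to $b_i$.
\end{itemize}
The variable $r_n$ holds in $a_{d+1}$ and $b_{d+1}$. Apart from this, all variables are false in the new worlds.

Let $M$ be a finite tree model for the variables $x,\bar y$. We transform it in two steps.
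\begin{enumerate}
\item To obtain $M'$, make $z$ true exactly where $x\wedge\Box_v\bot$ holds in $M$, and then delete all worlds of depth greater than $2d$.
\item To obtain $M^*$, add the ladder together with $M_n^+$ and $M_n^-$. Each world of $M'$ of depth at least $d$ gets an $R_1$-edge to $a_{d+1}$ if its ancestor at distance $d$ satisfies $x$, and to $b_{d+1}$ otherwise. Then make all variables except $z,\bar y$ false in the tree.
\end{enumerate}

\begin{lemma}\label{lem:lower}
If $(c,x,v)$ has no witness of modal depth at most $2d$, then every $\ML_m$-formula equivalent to $\varphi_n$ has size at least $2^n$.
\end{lemma}

\subsection{Translation along Paths}\label{sec:translation}

A witness may read $x\wedge\Box_v\bot$ many times, so substituting witnesses does not directly give a small formula. Let the \emph{profile} of a world be the set of words in $\Sigma^d$ that label a path starting there. We translate each subformula separately for each set $U\subseteq\Sigma^d$, and require the result to be correct only in worlds whose profile is contained in $U$. A potential function on the prefixes of these words bounds the amount of copying.

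\begin{lemma}\label{lem:upper}
If $\cD$ is read-once along paths, then $\ML_m[\cD]\lpoly\ML_m$.
\end{lemma}

\subsection{Invertible Connectives}\label{sec:invertible}

For $j\in\{1,2,3,4\}$, let
$$\tau_j=\Diamond_1(\Diamond_1^{j-1}\top\wedge\Box_1^j\bot)\qquad\text{and}\qquad\chi_j=\Diamond_1^4\top\wedge\tau_j\wedge\bigwedge_{i\ne j}\neg\tau_i.$$
The formulas $\chi_j$ contain no variables and exclude each other. We say that a world satisfying $\chi_j$ has \emph{type} $j$. For $i\ne j$ and $e\in\{1,3\}$, let
$$\sigma_{ij}^e(x)=x\oplus\big(\chi_i\wedge\Diamond_1^e(\chi_j\wedge x)\big),$$
where $\oplus$ is exclusive or. This connective changes $x$ only in worlds of type $i$, and the change depends only on worlds of type $j$. On every frame it is therefore an involution, and the connectives with $\{i,j\}=\{1,2\}$ commute with those with $\{i,j\}=\{3,4\}$. Involutions controlled by markers are a familiar device for automorphism groups of shifts~\cite{BLR88}.

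Let $\Gamma$ be the free group on $a,b$, and let $G=\Gamma\times\Gamma$. By the above, the assignment
$$(a,1)\mapsto\sigma_{12}^1\sigma_{21}^1,\quad(b,1)\mapsto\sigma_{12}^3\sigma_{21}^3,\quad(1,a)\mapsto\sigma_{34}^1\sigma_{43}^1,\quad(1,b)\mapsto\sigma_{34}^3\sigma_{43}^3$$
defines an action of $G$ on the subsets of each frame. From $g\in G$ we can compute an $\ML_1$-formula $c_g(x)$ that describes the action of $g$, and $c_g(c_h(x))\equiv c_{gh}(x)$. For $X\subseteq G$, let $\cD_X=\{c_g\mid g\in X\}$, and let $X^*$ be the submonoid generated by $X$.

\begin{lemma}\label{lem:group}
Let $X,Y\subseteq G$ be finite. The gap from $\ML_2[\cD_X]$ to $\ML_2[\cD_Y]$ is linear if $X\subseteq Y^*$, and is $2^{\Theta(n)}$ otherwise.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

With a spare modality, the gap between two equally expressive finite bases depends only on how often definitions read their arguments, and it is either a power of $n$ or exponential. For abbreviations over the basic logic, a decidable dichotomy holds even without a spare modality. Three questions remain. We do not know whether an intermediate gap can occur between $\ML_m[\cD]$ and $\ML_m[\cE]$, for finite $\cD$ and $\cE$, when no modality is spare. Our proofs do not cover a spare modality that is required to be reflexive or transitive, where the case of bi-implication is known~\cite{BKS24,Pfa26}. Finally, our hard formulas use an unbounded number of variables, and the exponent $\alpha$ might be smaller for a fixed number.

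\appendix

\section{Proofs of Results in Main Paper}

\subsection{Proofs of Results in Section~\ref{sec:pairs} (Hard Pairs)}

An occurrence of a subformula $\Diamond\psi$ is \emph{outermost} if it is not in the scope of another $\Diamond$. Different outermost occurrences are disjoint.

\subsubsection{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
The formula $\Box\gamma$ is true in $\triangle\mathbb P$ and false in each $\triangle(\mathbb P\cup\{Q\})$. Since $\mathbb P\ne\emptyset$, the formula $\Box\bot$ is false in all of these models. This proves the first claim.

For the second, consider the root component of any model $\triangle\mathbb S$. It is a copy of $F_0$, all variables are false on it, and formulas $\Diamond\psi$ are false on it except possibly in $w_0$. Hence a formula that distinguishes two models of this form has an outermost subformula $\Diamond\psi$ that distinguishes them.

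So $\Psi$ has a subformula $\Diamond\theta$ that distinguishes $M^+$ and $M^-$. This forces $\theta$ to be true in $\triangle\mathbb P$ and false in every $\triangle(\mathbb P\cup\{Q\})$. For each $Q\in\mathbb Q$, some outermost subformula $\Diamond\psi$ of $\theta$ therefore distinguishes $\triangle\mathbb P$ and $\triangle(\mathbb P\cup\{Q\})$. Then $\psi$ is false throughout $\mathbb P$ and true in $Q$.

Let $\Diamond\psi_1,\dots,\Diamond\psi_l$ be all outermost occurrences in $\theta$ for which $\psi_j$ is false throughout $\mathbb P$. Then $\Phi=\neg(\psi_1\vee\dots\vee\psi_l)$ separates $\mathbb P$ from $\mathbb Q$. Its size is $\sum_j|\Diamond\psi_j|$. Both bounds follow because the occurrences are disjoint.\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:composition}}

\begin{proof}
We may assume that $\cC$ is a set: it is enough to keep $F_0$ and, for each connective and each formula that fails to define it, one frame showing this. We use induction on $\varphi=c(\varphi_1,\dots,\varphi_k)$, where $k=0$ is the base case. We prove in addition that $\Diamond\Box\bot$ is false in both models, and that variables not occurring in $\varphi^\sharp$ are false in all their worlds. Let $M_i^+,M_i^-$ be the models for $\varphi_i$, and let $V_i$ be the set of variables of $\varphi_i^\sharp$. The sets $V_1,\dots,V_k,\{q,r\}$ are pairwise disjoint.

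\emph{The models.} Let $F\in\cC$ and $X_1,\dots,X_k\subseteq F$. Take the disjoint union of $F$ and all $M_i^+$ and $M_i^-$. For each $w\in F$ and each $i$, add an $R$-edge from $w$ to the root of $M_i^+$ if $w\in X_i$, and to the root of $M_i^-$ otherwise. We call this root the $i$-th successor of $w$. On $F$, give each of $q$ and $r$ a constant truth value and make all other variables false. Let $\mathbb M$ be the set of all models obtained in this way, pointed at any world of $F$.

For $j\ne i$, the variables in $V_i$ are false throughout $M_j^\pm$. There $\varphi_i^\sharp$ has the value of $\Diamond\Box\bot$, so it is false at the roots. Hence $\Diamond\varphi_i^\sharp$ defines exactly $X_i$ on $F$. Split $\mathbb M$ into the set $\mathbb P$ of models in which
$$\gamma=q\vee(r\wedge c(\Diamond\varphi_1^\sharp,\dots,\Diamond\varphi_k^\sharp))$$
is true and the set $\mathbb Q$ of the others. Both are non-empty because of $q$ and $r$. Let $M^+,M^-$ be the pair for $(\mathbb P,\mathbb Q)$. By Lemma~\ref{lem:pair}, it only remains to prove the lower bound.

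\emph{The lower bound.} Let $\Psi$ distinguish the pair, where $|\Psi|\le t/3$, and let $\Phi$ be the formula given by Lemma~\ref{lem:pair}. It agrees with $\gamma$ on $\mathbb M$. In particular, it contains $q$.

We extract a definition of $c$ from $\Phi$, using the models in which $q$ is false and $r$ is true on $F$. Outside the scope of $\Diamond$, replace $r$ by $\top$ and all other variables by $\bot$. Now let $\Diamond\psi$ be an outermost occurrence. The value of $\psi$ in the $i$-th successor of $w$ depends only on whether $w\in X_i$. It is thus described by some $\ell_i\in\{\bot,\top,x_i,\neg x_i\}$, and $\ell_i$ is a literal exactly if $\psi$ distinguishes $M_i^+$ and $M_i^-$. If some $\ell_i$ is $\top$, replace $\Diamond\psi$ by $\top$. Otherwise, replace it by the disjunction of the literals among the $\ell_i$, or by $\bot$ if there are none.

Call the result $\delta$. If each $x_i$ is interpreted as $X_i$, then $\delta$ defines the same subset of $F$ as $\Phi$, namely $c^F(X_1,\dots,X_k)$. So $\delta$ is a $\cB$-definition of $c$.

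If $\Diamond\psi$ contributes an occurrence of $x_i$ to $\delta$, then by induction $\psi$ contains at least $N_t(\varphi_i)\ge1$ occurrences of variables from $V_i$. A disjunction of $j\ge1$ literals has size less than $3j$, and it therefore replaces a formula of size at least $j$. This shows $|\delta|\le3|\Phi|\le t$. The outermost occurrences are disjoint, and so are the sets $V_i$. Counting $q$ as well, $\Phi$ contains at least
$$1+\sum_{i=1}^k|\delta|_{x_i}\cdot N_t(\varphi_i)\ge N_t(\varphi)$$
occurrences of variables of $\varphi^\sharp$. The same then holds for $\Psi$.\qed
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:arbitrary} (Arbitrary Connectives)}

\subsubsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Write $K=t_0$. Induction gives $N(\varphi)\le(K+1)^{|\varphi|}$. If every definition of some $c\in\cA$ reads $x_i$ at least twice, we nest $c$ in its $i$-th argument $n$ times and fill the other arguments with variables. The result has size $O(n)$ and $N$-value at least $2^n$. This settles the second case.

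Now let $\cA$ be locally read-once in $\cB$. Let $u_1+\dots+u_k=1$, where, say, $u_1$ is the largest entry. Using a definition that reads $x_1$ at most once, we get
\begin{equation}\label{eq:heavy}
f_c(u_1^\beta,\dots,u_k^\beta)\le u_1^\beta+K\sum_{i>1}u_i^\beta.
\end{equation}
For $\beta=K$, the right-hand side is at most $u_1^K+Ku_1^{K-1}(1-u_1)$, which is at most $1$ by the binomial theorem. So $K$ is admissible. By continuity, there is a least admissible number $\alpha$.

\emph{Upper bound.} We show $N(\varphi)\le|\varphi|^\alpha$ by induction. If $\varphi=c(\varphi_1,\dots,\varphi_k)$ has size $n$, then homogeneity and admissibility give
$$N(\varphi)\le1+f_c(|\varphi_1|^\alpha,\dots,|\varphi_k|^\alpha)\le1+(n-1)^\alpha\le n^\alpha.$$

\emph{Lower bound.} If $\alpha=1$, we use $N(\neg^{n-1}p)=n$. Otherwise, let $1<\beta_0<\beta_1<\dots$ converge to $\alpha$. For each $j$, some connective and some vector $u^{(j)}$ show that $\beta_j$ is not admissible. Passing to a subsequence, we may assume that the connective $c$ is always the same and that the $u^{(j)}$ converge to a vector $u$. Then $f_c(u_1^\alpha,\dots,u_k^\alpha)\ge1$.

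Let $y_j=1-\max_iu_i^{(j)}$. From~\eqref{eq:heavy} we get $1<1-y_j+Ky_j^{\beta_0}$, and hence $y_j^{\beta_0-1}>1/K$. So the $y_j$ are bounded away from $0$, and $\max_iu_i<1$.

For real $s\ge0$, let $\psi_s=p$ if $s\le1$, and $\psi_s=c(\psi_{u_1s},\dots,\psi_{u_ks})$ otherwise. This recursion terminates. By induction along it, $N(\psi_s)\ge s^\alpha$, since for $s>1$ we have $N(\psi_s)\ge f_c((u_1s)^\alpha,\dots,(u_ks)^\alpha)\ge s^\alpha$.

It remains to bound $|\psi_s|$ for $s>1$. Let $\varepsilon$ be the least positive entry of $u$. The indices of the leaves of $\psi_s$ add up to $s$, and each positive one exceeds $\varepsilon$. Every inner node has at least two children with positive index. So there are at most $s/\varepsilon$ inner nodes, and $|\psi_s|\le1+ks/\varepsilon$. It follows that $N(n)=\Omega(n^\alpha)$.\qed
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:intermediate}}

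\begin{proof}
The worlds are the words over $\{1,2\}$ in which the letter $2$ occurs only at square positions. The relation $R_i$ leads from $w$ to $wi$ whenever $wi$ is a world. Let $\cB$ consist of the standard Boolean connectives, $\Diamond_1$ and $\Diamond_2$, and let $\cA$ also contain $c(x)=\Diamond_1x\vee\Diamond_2x$.

In the empty word, the formula $c^{n-1}(p)$ depends on the value of $p$ in $2^{\lfloor\sqrt{n-1}\rfloor}$ worlds. Both relations are partial functions, so each occurrence of $p$ in a $\Diamond$-free $\ML^\cB$-formula inspects at most one world. This gives the lower bound.

For the upper bound, let $|\varphi|\le n$, and let $J(w)$ be the set of $j\in\{1,\dots,n\}$ such that $|w|+j$ is a square. It has at most $\sqrt n+1$ elements, and at most one if $|w|\ge n^2$. So it takes $O(n^2)$ values. They can be told apart by formulas of size $O(n^2)$, because $j\in J(w)$ if and only if $\Diamond_1^{j-1}\Diamond_2\top$ holds in $w$. Given $J(w)$, an occurrence of $c$ below $j-1$ modal connectives can be replaced by $\Diamond_1$ unless $j\in J(w)$. Expanding the remaining occurrences gives size $O(n2^{\sqrt n})$. A case distinction over $J(w)$ completes the translation.\qed
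\end{proof}

\subsubsection{Proof of Main Results on Arbitrary Connectives, Theorems~\ref{thm:expansion} and~\ref{thm:dichotomy}}

\begin{proof}
Expansions preserve equivalence, so $T(n)\le E(n)$. Let $|\varphi|\le n$, and assume that $s=T(10n)$ is finite. Every connective in $\varphi$ has arity less than $n$, and hence a definition of size at most $s$. By~\eqref{eq:sizes}, $\varphi^\sharp$ has an $\ML^\cB$-equivalent of size at most $s$. This formula distinguishes the two models that Theorem~\ref{thm:composition} gives for $t=3s$, so $N_{3s}(\varphi)\le s$. By~\eqref{eq:sizes} again, $\varphi$ has an expansion of size at most $3s^2$.

Now let $\cA$ be finite, and let all its connectives have $\cB$-definitions. The same argument with $t=\max(3s,t_0)$ gives $N(n)\le T(10n)$. Therefore,
$$T(n)\le E(n)\le t_0\cdot N(n)\le t_0\cdot T(10n).$$
This completes the proof of Theorem~\ref{thm:expansion}. Since $T$ is monotone, Theorem~\ref{thm:dichotomy} follows from Lemma~\ref{lem:growth}.\qed
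\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:definable} (Definable Connectives)}

\subsubsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
We construct pointed models $M_n^+\models\varphi_n$ and $M_n^-\not\models\varphi_n$ such that every $\ML_m$-formula distinguishing them has at least $2^n$ occurrences of $p$, and such that $r_n,r_{n+1},\dots$ are false in all their worlds. For $n=0$, we take two one-world models that differ only in $p$.

For the step, note that $\Diamond_1^i\Box_1\varphi_n$ is true in $a_i$ and false in $b_i$. The only worlds of $M^*$ that satisfy $r_n$ are $a_{d+1}$ and $b_{d+1}$, and they are entered only from the tree. Hence in a tree world of depth at most $d$, the formula $\Diamond_v\Diamond_1(r_n\wedge\Diamond_1^{d+1}\Box_1\varphi_n)$ holds in $M^*$ exactly if $x\wedge\Diamond_v\top$ holds in $M$. Its disjunction with $z$ has the value of $x$. Since $c$ has modal depth at most $d$ and all new edges start at depth at least $d$, we get
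$$M^*\models\gamma_n\quad\text{if and only if}\quad M\models c.$$
Let $\mathbb P=\{M^*\mid M\models c\}$ and $\mathbb Q=\{M^*\mid M\not\models c\}$. Both are non-empty, as otherwise a constant would be a witness. Let $M_{n+1}^+,M_{n+1}^-$ be the pair for $(\mathbb P,\mathbb Q)$, where $R_1$ plays the role of $R$. Then $\varphi_{n+1}$ is true in the first model and false in the second. The second part of Lemma~\ref{lem:pair} applies to $\ML_m$, since no other operator of this logic uses $R_1$. It thus suffices to show $|\Phi|_p\ge2^{n+1}$ for every $\Phi\in\ML_m$ that separates $\mathbb P$ from $\mathbb Q$.

We put $\Phi$ into negation normal form, with boxes and diamonds. This does not change $|\Phi|_p$. The \emph{level} of an occurrence of a subformula is the number of modal operators above it. Call an occurrence of $\Diamond_1\psi$ or $\Box_1\psi$ \emph{critical} if its level lies in $\{d,\dots,2d\}$ and $\psi$ distinguishes $a_{d+1}$ and $b_{d+1}$.

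\medskip\noindent\emph{Step 1: There are at least two critical occurrences.}
Suppose there is at most one. Take a new variable $e$, and let it hold in a world of $M'$ if this world has an ancestor at distance $d$ that satisfies $x$. For any $\psi$, the value of $\psi$ in the ladder successor of a tree world is described by some $\ell_\psi\in\{\bot,\top,e,\neg e\}$. We translate each occurrence $\eta$ of level $j\le2d$ in $\Phi$ into a formula $\eta'$:
\begin{itemize}
\item Variables other than $z,\bar y$ become $\bot$, and Boolean operators are kept.
\item If $j<2d$, then $\Diamond_i\psi$ and $\Box_i\psi$ become $\Diamond_i\psi'$ and $\Box_i\psi'$. If $j=2d$, they become $\bot$ and $\top$, respectively.
\item If moreover $i=1$ and $j\ge d$, we add the disjunct $\ell_\psi$ in the case of a diamond, and the conjunct $\ell_\psi$ in the case of a box.
\end{itemize}
By induction, in every tree world of depth $j$ the value of $\eta$ in $M^*$ equals the value of $\eta'$ in $M'$. So $M'\models\Phi'$ if and only if $M\models c$. The formula $\Phi'$ has modal depth at most $2d$, and it contains $e$ at most once.

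If it does not contain $e$, let $\theta=\Phi'$. Otherwise, $e$ occurs at some level $j\ge d$. Choose a subformula $\eta$ of $\Phi'$ at level $j-d$ that contains this occurrence. When $\eta$ is evaluated in a world $w$, the variable $e$ is inspected only at distance $d$ from $w$, where it has the value that $x$ has in $w$. Let $\eta_\bot$ and $\eta_\top$ be the results of substituting $\bot$ and $\top$ for $e$ in $\eta$. If $e$ occurs positively, we can replace $\eta$ by $\eta_\bot\vee(x\wedge\eta_\top)$. If it occurs negatively, we can replace $\eta$ by $\eta_\top\vee(\neg x\wedge\eta_\bot)$. Let $\theta$ be the result.

In either case, $\theta(x,z,\bar y)$ has modal depth at most $2d$, contains $x$ at most once, and holds in $M'$ if and only if $M\models c$. By the bound on its depth, it holds in $M'$ if and only if $M\models\theta(x,x\wedge\Box_v\bot,\bar y)$. As $M$ was an arbitrary finite tree, $\theta$ is a witness, contrary to our assumption.

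\medskip\noindent\emph{Step 2: Two critical occurrences double the count.}
Let $\psi$ be in negation normal form, true in $a_{i+1}$ and false in $b_{i+1}$. These worlds agree on all variables and have only $R_1$-successors. So $\psi$ has a subformula $\Diamond_1\eta$ or $\Box_1\eta$, not below any modal operator, that is true in $a_{i+1}$ and false in $b_{i+1}$. Every successor of $b_{i+1}$ is a successor of $a_{i+1}$, so it must be a diamond, and $\eta$ is true in $a_i$ and false in $b_i$. For $a_0$ and $b_0$, the same argument yields a box whose body is true in $M_n^+$ and false in $M_n^-$. If the truth values are exchanged, then so are boxes and diamonds.

Hence the body $\psi$ of a critical occurrence has a subformula that distinguishes $M_n^+$ and $M_n^-$ and lies, within $\psi$, below exactly the sequence of modal operators $\Diamond_1^{d+1}\Box_1$ or $\Box_1^{d+1}\Diamond_1$. We fix one such subformula and call it the \emph{core}. By induction, it has at least $2^n$ occurrences of $p$. We show that the cores of two critical occurrences are disjoint.

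This is clear if the occurrences are disjoint. Otherwise, one lies in the body $\psi$ of the other, and their levels differ by some $k\in\{1,\dots,d\}$. Consider the modal operators number $d+1$ and $d+2$ on the way from the root of $\psi$ to each of the two cores. For the outer core, they are different. For the inner core, they are the operators number $d+1-k$ and $d+2-k$ of its own sequence, and these are equal. So the two branches split before reaching either core. It follows that $|\Phi|_p\ge2^{n+1}$.\qed
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
We count the operators of $\ML_m$ as members of $\cD$, since they trivially have witnesses. All constants below depend only on $m$ and $\cD$. For $U\subseteq\Sigma^d$, the formula $P_U=\bigwedge_{v\in\Sigma^d\setminus U}\Box_v\bot$ says that the profile is contained in $U$. For each subformula $\psi$ of the given formula $\varphi$, we construct an $\ML_m$-formula $X(\psi,U)$ that agrees with $\psi$ wherever $P_U$ holds. Then $X(\varphi,\Sigma^d)$ is the required translation.

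\medskip\noindent\emph{Step 1: The empty profile.}
We show by induction on $h\le d$ that in worlds where no path of length $h$ starts, $\psi$ agrees with an $\ML_m$-formula of size polynomial in $|\psi|$. For $h=0$, there are no such worlds. For the step from $h$ to $h+1$, write each $c(\bar x)\in\cD$ as a Boolean function of $\bar x$ and of finitely many formulas $\Diamond_i\eta(\bar x)$. Inside the latter, the arguments are evaluated only in worlds without a path of length $h$, so we can use their translations from the induction hypothesis. Regard the resulting formulas $\Diamond_i\eta(\dots)$ as atoms. Then $\psi$ becomes a propositional formula of size $O(|\psi|)$ over a fixed finite set of Boolean functions. Every such formula has an equivalent of polynomial size over $\{\bot,\top,\neg,\vee,\wedge\}$~\cite{Spi71,Pra75}, and substituting the atoms back keeps the size polynomial. For $h=d$, we obtain $X(\psi,\emptyset)$.

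\medskip\noindent\emph{Step 2: Routes and weights.}
For each $c$, each argument $x_i$ and each $v\in\Sigma^d$, fix a witness $\theta_{c,i,v}$. After adding a disjunct $x_i\wedge\bot$ if necessary, it contains $x_i$ exactly once. Its \emph{route} $(u,s)$ consists of the word $u\in\Sigma^*$ of the indices of the diamonds above $x_i$, and the sign $s$ given by the parity of the negations above $x_i$.

Let $\psi=c(\psi_1,\dots,\psi_k)$. We write $\pi_i(v)$ for the first $d$ letters of $uv$, where $(u,s)$ is the route of $\theta_{c,i,v}$. The \emph{$i$-blocks} of $U$ are the non-empty classes into which $\pi_i^{-1}(U)$ falls when words are grouped by their route. We define weights by
$$\mu_\psi(v)=1+\sum_{i=1}^k\mu_{\psi_i}(\pi_i^{-1}(v)),$$
where the weight of a set is the sum of the weights of its elements, and $\mu_\psi(v)=1$ if $\psi$ is a variable. Then $\mu_\psi(\Sigma^d)=m^d|\psi|$.

\medskip\noindent\emph{Step 3: The translation.}
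Let $U\ne\emptyset$. If $\psi$ is a variable, let $X(\psi,U)=\psi$. For $\psi=c(\psi_1,\dots,\psi_k)$, let
$$Y_i=\bigvee_{U'}\big(P_{U'}\wedge X(\psi_i,U')\big),$$
where $U'$ ranges over $\emptyset$ and the $i$-blocks of $U$.

Consider a finite tree whose root satisfies $P_U$. Suppose that, under some assignment, switching $x_i$ from false to true in a single world $w$ changes the value of $c$ in the root. For each $v$ in the profile of $w$, this switch does not affect $x_i\wedge\Box_v\bot$. So it acts through the single occurrence of $x_i$ in $\theta_{c,i,v}$, and we conclude:
\begin{quote}
$(*)$ For each $v$ in the profile of $w$, the route of $\theta_{c,i,v}$ consists of the label of the path to $w$ and the direction of the change.
\end{quote}
In particular, $\pi_i(v)$ labels a path from the root and so lies in $U$. Hence the profile of $w$ is empty or contained in a single $i$-block, and $Y_i$ agrees with $\psi_i$ in $w$. Changing the values in all other worlds one at a time, we see that $c(Y_1,\dots,Y_k)$ agrees with $\psi$ in the root. Since finite trees suffice, this holds wherever $P_U$ is true.

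If there are no blocks, let $X(\psi,U)=c(Y_1,\dots,Y_k)$. Here and below, $c$ is written out as an $\ML_m$-formula. Otherwise, choose $i$ and $v\in\pi_i^{-1}(U)$ such that $\mu_{\psi_i}(v)$ is maximal. To simplify notation, let $i=1$. Let $U_1$ be the $1$-block containing $v$, and let $(u,s)$ be its route.
\begin{itemize}
\item Suppose that $u$ is not empty. Obtain $Y^-$ from $Y_1$ by using $U_1\setminus\{v\}$ in place of $U_1$. No other $1$-block contains $v$, so $Y^-\equiv Y_1\wedge\Box_v\bot$. We put
$$X(\psi,U)=\theta_{c,1,v}(Y_1,Y^-,Y_2,\dots,Y_k).$$
\item Suppose that $u$ is empty. Let $Z=P_{U_1}\wedge\neg P_\emptyset$, let $Y^0$ be $Y_1$ without the disjunct for $U_1$, and let $Y^1=Y^0\vee Z$. Outside $Z$, both agree with $Y_1$. Inside $Z$, they are false and true, respectively. By $(*)$, the first argument of $c$ can matter in a world of $Z$ only if this world is the root, and then it acts in direction $s$. With $c^j=c(Y^j,Y_2,\dots,Y_k)$, we can therefore put
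$$X(\psi,U)=c^0\vee(Y_1\wedge c^1)\qquad\text{or}\qquad X(\psi,U)=c^1\vee(\neg Y_1\wedge c^0),$$
according to whether $s$ is positive or negative.
\end{itemize}
In both cases, $X(\psi_1,U_1)$ is used once, and the translation for any other block is used at most $K$ times, for a constant $K$. The formula $X(\psi_1,U_1\setminus\{v\})$ is used at most $K$ times, and only in the first case.

\medskip\noindent\emph{Step 4: The size.}
Let $C(\psi,U)$ be the number of times, counted with multiplicity, that Step~3 is applied in $X(\psi,U)$, with $C(\psi,\emptyset)=0$. Each application contributes a bounded number of symbols and a bounded number of formulas from Step~1. So it suffices to bound $C$ by a polynomial.

Let $r$ be $m^d$ times the largest arity. Choose $\beta\ge1$ with $(1+1/r)^\beta-(1/r)^\beta\ge K(d+1)+1$. Since $(x+y)^\beta-x^\beta$ is non-decreasing in $x$, we have
\begin{equation}\label{eq:gain}
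(x+y)^\beta-x^\beta\ge\big(K(d+1)+1\big)\,y^\beta\qquad\text{whenever }0\le y\le rx.
\end{equation}
Define the potential $S(\psi,U)=\sum_{j=0}^dS_j(\psi,U)$, where
$$S_j(\psi,U)=\sum_{w\in\Sigma^j}\mu_\psi(U\cap w\Sigma^{d-j})^\beta.$$
Then $S(\psi,U)\le(d+1)\mu_\psi(U)^\beta$, which is polynomial in $|\psi|$. We prove $C(\psi,U)\le S(\psi,U)$ by induction on $\psi$. This is clear if $U$ is empty, if $\psi$ is a variable, or if there are no blocks.

Otherwise, let $a=\mu_{\psi_1}(v)$, let $b=\mu_{\psi_1}(U_1\setminus\{v\})$, and let $e$ be the total weight of all other blocks, for all arguments. By the choice of $v$, we have $b+e\le ra$. By the definition of the weights,
$$S_0(\psi,U)\ge(1+a+b+e)^\beta\ge1+(a+b+e)^\beta.$$
Write $\Delta=S(\psi,U)-S(\psi_1,U_1)$.
\begin{itemize}
\item If $u$ is empty, then $\pi_1$ is the identity on $U_1$, so $S_j(\psi,U)\ge S_j(\psi_1,U_1)$ for all $j$. With~\eqref{eq:gain},
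$$\Delta\ge1+(a+b+e)^\beta-(a+b)^\beta\ge1+K(d+1)e^\beta.$$
\item If $u$ is not empty and $j\ge1$, then $\pi_1$ maps words of $U_1$ that agree on their first $j-1$ letters to words of $U$ that agree on their first $j$ letters. Since $x\mapsto x^\beta$ is superadditive, $S_j(\psi,U)\ge S_{j-1}(\psi_1,U_1)$. Hence $\Delta\ge S_0(\psi,U)-S_d(\psi_1,U_1)$, and with~\eqref{eq:gain},
$$\Delta\ge1+(a+b+e)^\beta-a^\beta-b^\beta\ge1+K(d+1)(b+e)^\beta.$$
\end{itemize}
By the induction hypothesis and superadditivity, the last expression in each case is an upper bound on $C(\psi,U)-C(\psi_1,U_1)$. So $C(\psi,U)\le S(\psi_1,U_1)+\Delta=S(\psi,U)$.\qed
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:group}}

\begin{proof}
If $X\subseteq Y^*$, then each connective in $\cD_X$ is a composition of connectives in $\cD_Y$, and the gap is linear. By Theorem~\ref{thm:dichotomy}, with $\Diamond_2$ as the spare modality, it remains to show the following: if $c_g$ has a definition $\delta$ over $\cD_Y$ and the operators of $\ML_1$ with $|\delta|_x\le1$, then $g\in Y^*$.

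We first construct a frame $F$ on which $G$ acts linearly and faithfully. Take worlds $w_n$ and $w_n'$ for $n\in\mathbb Z$, with edges from $w_n$ to $w_{n-1}$ and from $w_n'$ to $w_{n-1}'$. We give such a world type $j$ by adding an edge to the start of a new chain of $j$ worlds. Let $w_n$ have type $1$ for even $n$ and type $2$ for odd $n$, and let $w_n'$ have type $3$ or $4$ in the same way. The worlds on the chains have no type. From $w_n$, the only typed world at distance $e$ is $w_{n-e}$, and likewise for $w_n'$. So $G$ acts by linear maps on the vector space $2^F$ over $\mathrm{GF}(2)$, and each of its two factors acts on one of the two paths.

Write finite sets of worlds $w_n$ as Laurent polynomials, with $t^n$ for $w_n$. Let $f_0$ and $f_1$ denote the even and the odd part of $f$. Then $\sigma_{12}^e$ maps $f$ to $f+t^ef_1$, and $\sigma_{21}^e$ maps $f$ to $f+t^ef_0$. Expand a non-empty reduced word over $a^{\pm1},b^{\pm1}$ into these involutions. Two neighbouring factors have the same lower indices only where a generator meets the inverse of the other generator, and then their values of $e$ differ. After merging such neighbours, we have a non-empty product that alternates between maps $f\mapsto f+hf_1$ and maps $f\mapsto f+hf_0$, each with some $h\in\{t,t^3,t+t^3\}$.

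Apply this product to a monomial of the parity that the first map reads. Each map raises the degree and changes its parity, so the product is not the identity. The second path is symmetric. Hence the action of $G$ on $2^F$ is faithful.

Now consider $\delta$. It contains $x$ exactly once, because $c_g$ is not constant. So it is a composition of operations of the forms $\neg$, $\Diamond_1$, $c_h$ with $h\in Y$, $\eta\vee(\cdot)$ and $\eta\wedge(\cdot)$, where $\eta$ contains no variables. On a finite frame, $c_g$ is a bijection of a finite set, and hence so is each factor. This excludes $\Diamond_1$, which is constant on a frame without edges. It also forces $\eta$ to be false everywhere in every finite frame in the case of $\eta\vee(\cdot)$, and true everywhere in the case of $\eta\wedge(\cdot)$. By the finite model property, these factors are the identity on all frames.

Thus $c_g$ is a composition of negations and of connectives $c_{h_1},\dots,c_{h_l}$ with $h_i\in Y$. On $2^F$, negation is a translation. Comparing the linear parts of these affine maps shows that $g$ and $h_1\cdots h_l$ act on $2^F$ in the same way. Hence $g=h_1\cdots h_l\in Y^*$.\qed
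\end{proof}

\subsubsection{Proof of Main Result on Translations into Basic Modal Logic, Theorem~\ref{thm:basic}}

\begin{proof}
Expansion always gives the upper bound $2^{O(n)}$, so the dichotomy follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}. The two lemmas also show that if all triples have witnesses, then they have witnesses of modal depth at most $2d$.

The latter condition is decidable. Up to equivalence, there are finitely many formulas in $x,z,\bar y$ of modal depth at most $j$, and they can be listed. Let $W_j$ be the set of classes that have a representative of depth at most $j$ containing $x$ at most once, and let $W_{-1}=\emptyset$. To compute $W_j$, start with $x$, the $x$-free formulas of depth at most $j$, and the formulas $\Diamond_i\eta$ with $\eta\in W_{j-1}$. Then close under negation, and under conjunction and disjunction with $x$-free formulas of depth at most $j$. Finally, test each member of $W_{2d}$ for the equivalence in Definition~\ref{def:paths}.\qed
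\end{proof}

\subsubsection{Proof of Main Result on Comparing Definable Connectives, Theorem~\ref{thm:undecidable}}

\begin{proof}
1. By Theorem~\ref{thm:dichotomy}, a positive instance is certified by finitely many definitions, and these can be checked since equivalence in $\ML_1$ is decidable. So the problem is in $\Sigma^0_1$.

For hardness, we use two classical facts, see~\cite[Chapter~IV]{LS77}. First, by the Novikov--Boone construction and the two-generator embedding theorem, there is a finitely presented group $H=\langle a,b\mid r_1,\dots,r_l\rangle$ whose word problem is $\Sigma^0_1$-complete. Second, as shown by Mihailova~\cite{Mih58}, the subgroup of $G$ generated by $(a,a),(b,b),(r_1,1),\dots,(r_l,1)$ contains $(w,1)$ if and only if $w=1$ in $H$. Let $Y$ consist of these generators and their inverses. By Lemma~\ref{lem:group}, we have $\ML_2[\{c_{(w,1)}\}]\lpoly\ML_2[\cD_Y]$ if and only if $w=1$ in $H$.

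2. We use an order on finite sets of words that is also used in~\cite{HN05}. The principal down-sets of $S$ generate a countable Boolean algebra, and every countable Boolean algebra embeds into the algebra of clopen subsets of $\{0,1\}^\omega$. So there are clopen sets $O_s$ with $O_s\subseteq O_t$ if and only if $s\le_St$. Let $W_s$ be the finite set of prefix-minimal words $w$ with $w\{0,1\}^\omega\subseteq O_s$. Then $s\le_St$ if and only if every word in $W_s$ has a prefix in $W_t$.

The elements $g_0=(a,1)$, $g_1=(ba,1)$ and $g_2=(bba,1)$ freely generate a submonoid of $G$. For a binary word $w=w_1\dots w_n$, write $g_w=g_{w_1}\cdots g_{w_n}$, and let
$$X_s=\{g_0,g_1\}\cup\{g_2g_w\mid w\in W_s\}.$$
We have $g_2g_w\in X_t^*$ if and only if $w$ has a prefix in $W_t$. Hence $X_s\subseteq X_t^*$ if and only if $s\le_St$, and the claim follows from Lemma~\ref{lem:group} with $\cD_s=\cD_{X_s}$.\qed
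\end{proof}

\end{document}
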